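\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimizing Private Least Squares under Heterogeneous Covariates with Unknown Axes via Spectral Objective Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the Gram-based objective perturbation of Tanzawa and Sakata can be improved. We consider Gaussian linear regression with $\alpha>1$ samples per dimension and an unrestricted signal. The principal variances $v$ of the covariates are public and bounded away from zero and infinity, but the principal axes are unknown. Noise adapted to these axes must be shaped by the data, and its shape then leaks information. We prove a lower bound for every mechanism with uniformly integrable privacy loss, and compare it with Gaussian objective perturbation whose covariance is a function of the Gram matrix. The best function solves an explicit convex problem. When leakage is measured by the conditional mutual information between the output and one sample, the two bounds coincide in the high-dimensional limit at every privacy budget. For the On-Average KL divergence, they coincide up to a factor $1+O(\eps)$ in a small budget $\eps$, with an absolute constant. The unpenalized Gram-based rule is suboptimal at every budget, although only by a factor $1+\Theta(\eps)$ in excess error as $\eps\to0$. Under the mutual information criterion, the supremum of the possible gain over all budgets is exactly $\frac{\alpha}{\alpha-1}\EE[v]\,\EE[1/v]$.
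\end{abstract}

\section{Introduction}

Private estimation limits what a released model reveals about any one training sample \cite{DMNS}. Objective perturbation does this by adding a random linear term to the loss \cite{CMS}. When the dimension is comparable to the sample size, the resulting error is of constant order, so comparing noise designs requires exact constants. Such constants have been obtained for specific mechanisms by Gaussian comparison \cite{DTZ} and by approximate message passing \cite{ST}.

Tanzawa and Sakata \cite{TS} observed that the inverse Gram matrix distorts the injected noise when the covariates have different scales. They proposed to cancel this distortion, so that the effective noise on the estimate is isotropic. For LASSO with independent covariates, their state evolution analysis indicates that this \emph{Gram-based} perturbation outperforms uniform noise under a component-wise version of On-Average KL privacy \cite{WLF}. They note that aligning the noise with the Gram matrix may itself cost privacy, and they leave non-diagonal covariances for future work. Their comparison involves two allocations, so it does not tell us how much room is left.

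Related work addresses this question at the level of rates. Tracing arguments \cite{DSSUV} give lower bounds for private regression up to unspecified constants \cite{CWZ}, and algorithms with optimal or nearly optimal rates are known \cite{ISSP,ABMT,BLSM}. On well-behaved data, the algorithm of \cite{ISSP} adds output noise whose covariance is proportional to the inverse Gram matrix, which is a third allocation. The cost of an unknown covariance has been studied for private mean estimation \cite{DJYZZ,GLSUZ}, and the effect of misaligned axes has been studied for data-free preconditioners \cite{ZW}. These results do not identify the best noise shape for a given distribution of scales, or the error it attains.

We solve this problem for the heterogeneous covariates of \cite{TS} placed in unknown axes. Our setting has more samples than dimensions and imposes no sparsity on the signal. Privacy is measured on average over the data, for the joint law of the output.

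\subsection{Our contribution}

The following results hold for Gaussian data in the proportional limit, with principal variances in a compact subset of $(0,\infty)$.
\begin{itemize}
\item We compute the error and leakage of unpenalized objective perturbation whose covariance is a smooth positive function of the Gram matrix. The privacy cost of aligning the noise with the data is an explicit double integral.
\item We prove that the best member of this family is optimal among all mechanisms with uniformly integrable privacy loss. Optimality is exact for conditional mutual information. For On-Average KL privacy with a small budget $\eps$, it holds after multiplying the budget by $1+O(\eps)$.
\item We quantify the possible improvement of the unpenalized Gram-based rule within this class of mechanisms. The rule is asymptotically optimal as the budget vanishes. At every fixed budget it can be strictly improved, by a factor that is unbounded over scale distributions.
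\end{itemize}

\section{Randomization with Spectral Objective Perturbation}

\subsection{Data model}

The data $\cD$ consist of $M$ independent samples $z_\mu=(f_\mu,y_\mu)$, where
\begin{align}
f_\mu\sim\cN(0,C/N),\qquad C=O\,\mathrm{diag}(v_1,\dots,v_N)\,O^\top,\qquad y_\mu=f_\mu^\top x^{(0)}+\xi_\mu .
\end{align}
The observation noise $\xi_\mu$ is centered Gaussian and independent of $f_\mu$. Its variance is public, and we normalize it to one. The $v_i$ are public, lie in a fixed interval $[v_-,v_+]\subset(0,\infty)$, and have an empirical distribution converging to $P_v$. The orthogonal matrix $O$ and the signal $x^{(0)}\in\RR^N$ are unknown and arbitrary. Taking $O=\Id$ gives the covariate model of \cite{TS}.

We let $N\to\infty$ with $M/N\to\alpha>1$, and write
\[
q=1-1/\alpha,\qquad H=\EE_{P_v}[v]\,\EE_{P_v}[1/v]\ge1 .
\]
The number $H$ measures heterogeneity. Let $F$ have rows $f_\mu^\top$, let $A=F^\top F$ be the Gram matrix, and let $\hx=A^{-1}F^\top y$ be the least-squares estimator. A mechanism releases $w\sim p(\cdot|\cD)$ in $\RR^N$. Its generalization error is
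\[
E=1+N^{-1}\,\EE\bigl[(w-x^{(0)})^\top C(w-x^{(0)})\bigr].
\]
For $w=\hx$ the error tends to $1/q$. We call $E-1/q$ the \emph{excess error}.

\subsection{Privacy criteria and the optimal trade-off}

Let $\mu$ be uniform on $\{1,\dots,M\}$. Let $\cD_-$ be the data without $z_\mu$, and let $\cD'$ be the data with $z_\mu$ replaced by an independent copy $z'$. The privacy loss of $w\sim p(\cdot|\cD)$ is
\[
\Lambda=\log\frac{dp(\cdot|\cD)}{dp(\cdot|\cD')}(w),
\]
with value $+\infty$ on the singular part. We use two measures of leakage. The first is the On-Average KL divergence $K=\EE\Lambda$ \cite{WLF}. The second is the mutual information $I$ between $w$ and $z_\mu$ given $(\mu,\cD_-)$. It is a standard measure of stability \cite{RRTWX,FS} and an average-case form of mutual-information privacy \cite{CY}.

Both describe an adversary who knows $\Upsilon=(\mu,\cD_-,w)$. Let $\PP_1$ and $\PP_0$ be the laws of $(\Upsilon,z_\mu)$ and $(\Upsilon,z')$. Inserting the conditional law of $w$ given $(\mu,\cD_-)$ into the logarithm gives
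\begin{align}
I=\KL(\PP_1\|\PP_0),\qquad K=\KL(\PP_1\|\PP_0)+\KL(\PP_0\|\PP_1).
\label{eq:IK}
\end{align}

We call a sequence of mechanisms \emph{regular} if its privacy loss is uniformly integrable in the sense that
\begin{align}
\lim_{T\to\infty}\limsup_{N\to\infty}\sup_{O,x^{(0)}}\EE[\Lambda;\Lambda>T]=0 .
\label{eq:regular}
\end{align}
A uniformly bounded second moment of $\Lambda$ suffices. The condition excludes spending a fixed part of the budget on events of vanishing probability, such as exposing a few randomly chosen individuals.

For $L\in\{I,K\}$ and a budget $\eps>0$, the optimal excess error is
\begin{align}
\cE_L^*(\eps)=\inf\Bigl\{\limsup_N\sup_{O,x^{(0)}}(E-1/q)\;:\;\limsup_N\sup_{O,x^{(0)}}L\le\eps\Bigr\},
\end{align}
where the infimum is over all regular sequences.

\subsection{Noise allocation as a function of the Gram matrix}

For a positive function $g$, we define \emph{spectral objective perturbation} by
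\begin{align}
w=\mathop{\mathrm{argmin}}_x\Bigl\{\tfrac12\|y-Fx\|^2+\eta^\top x\Bigr\},\qquad \eta\sim\cN\bigl(0,A^2g(A)\bigr).
\label{eq:mech}
\end{align}
Equivalently, $w\sim\cN(\hx,g(A))$, so $g$ is the effective noise variance. Isotropic perturbation corresponds to $g(s)\propto s^{-2}$, and the noise shape of \cite{ISSP} to $g(s)\propto s^{-1}$. A constant $g$ makes the effective noise isotropic. This is the matrix form of the principle of \cite{TS}, which they implement coordinate-wise as $\sigma_{\eta,i}^2\propto v_i^2$. Below, the \emph{Gram-based rule} means \eqref{eq:mech} with constant $g$.

\section{Error and Leakage under Heterogeneous Covariates}

\subsection{Spectral measures of training and held-out samples}

Let $(s_i,e_i)$ be the eigenpairs of $A$. We use three known facts.
\begin{itemize}
\item The measure $N^{-1}\sum_i\delta_{s_i}$ converges weakly in probability to a measure $\nu$ determined by $(\alpha,P_v)$ \cite{Sil}.
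\item The limit $\nu$, which here has compact support in $(0,\infty)$, has a Lebesgue density \cite{SC}.
\item The measure $N^{-1}\sum_i(e_i^\top Ce_i)\delta_{s_i}$ converges in the same sense to a measure $\theta_0$ determined by $(\alpha,P_v)$ \cite{LP}.
\end{itemize}
Clearly $v_-\nu\le\theta_0\le v_+\nu$. We also put $\theta_1(ds)=s\,\nu(ds)/\alpha$. The measure $\theta_0$ describes how a held-out covariate vector spreads over the eigenvectors of $A$, and $\theta_1$ does the same for a training vector.

\subsection{The privacy cost of aligning the noise}

Define
\begin{align*}
\pi_I(dt)&=\frac{q}{2t^2}\,\theta_0(dt),&
\pi_K(dt)&=\pi_I(dt)+\frac{1}{2qt^2}\,\theta_1(dt),\\
\phi_I(x)&=x-1-\log x,&
\phi_K(x)&=\phi_I(x)+\phi_I(1/x)=(x-1)^2/x .
\end{align*}
For $L\in\{I,K\}$, set
\begin{align}
\cF_L(g)=\int\frac{d\pi_L}{g}+\cS_L(g),\qquad
\cS_L(g)=\frac12\iint\frac{\phi_L\bigl(g(s)/g(t)\bigr)}{(s-t)^2}\,\theta_1(ds)\,\theta_0(dt).
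\label{eq:F}
\end{align}
We call $g$ \emph{smooth} if $\log g$ is bounded and has a bounded continuous derivative.

\begin{Thm}[Error and leakage of spectral perturbation]
\label{thm:mech}
For smooth $g$, the mechanism \eqref{eq:mech} is regular, and uniformly in $(O,x^{(0)})$,
\[
E\to\frac1q+\int g\,d\theta_0,\qquad I\to\cF_I(g),\qquad K\to\cF_K(g).
\]
\end{Thm}

The proof is in Appendix~\ref{app:mech}, except for the lower bound on $I$, which ends Appendix~\ref{app:lower}.

The first term of $\cF_L$ is the leakage through the center $\hx$. The term $\cS_L$ is the leakage through the shape of the noise. It is unchanged when $g$ is multiplied by a constant, so increasing the noise level does not reduce it. It vanishes exactly for the Gram-based rule. By \eqref{eq:moments} below, the excess error of that rule at budget $\eps$ is $\cE_L^{\rm GP}(\eps)=\theta_0(\RR)\pi_L(\RR)/\eps$, that is,
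\begin{align}
\cE_K^{\rm GP}(\eps)=2\,\cE_I^{\rm GP}(\eps)=\frac{H}{(\alpha-1)^2\,\eps}.
\label{eq:GP}
\end{align}

\section{Optimality Analysis}

\subsection{A lower bound for all regular mechanisms}

Consider the allocation problem
\begin{align}
\cE_L(\eps)=\inf\Bigl\{\int g\,d\theta_0\;:\;g>0\text{ measurable},\ \cF_L(g)\le\eps\Bigr\}.
\label{eq:program}
\end{align}
It is convex in $\log g$. Its minimizer is unique up to $\nu$-null sets, and smooth allocations approach its value (Appendix~\ref{app:program}).

\begin{Thm}[Optimal privacy--accuracy trade-off]
\label{thm:main}
Let $\alpha>1$ and let $P_v$ be supported in $[v_-,v_+]\subset(0,\infty)$. The optimal excess error over regular mechanisms satisfies
\begin{align}
\cE_I^*(\eps)=\cE_I(\eps)\qquad\text{for every }\eps>0 .
\label{eq:mainI}
\end{align}
Moreover, there is an absolute constant $c$, independent of $\alpha$ and $P_v$, such that
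\begin{align}
\cE_K\Bigl(\frac{\eps}{1-c\eps}\Bigr)\le\cE_K^*(\eps)\le\cE_K(\eps)\qquad\text{for }0<\eps<1/c .
\label{eq:mainK}
\end{align}
For every $\eps>0$, we have $\cE_I(\eps)\le\cE_K^*(\eps)\le\cE_K(\eps)$.
\end{Thm}

The upper bounds follow from Theorem~\ref{thm:mech} and Appendix~\ref{app:program}. The lower bounds are proved in Appendix~\ref{app:lower}.

As in tracing arguments \cite{DSSUV,CWZ}, we draw the parameters from a prior and correlate a candidate sample with the output. Here we first filter the output through every polynomial of the leave-one-out Gram matrix. For a held-out sample these correlations are Gaussian. For a training sample, the identity $\sum_\mu f_\mu f_\mu^\top=A$ fixes their second moments. Because the axes are unknown, both sets of second moments are governed by how $w-\hx$ spreads over the spectrum of $A$. An arbitrary regular mechanism therefore defines an allocation $g$, and its leakage is bounded below through \eqref{eq:F}.

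The lower bounds also apply to sparse signals, including some with $M<N$. Suppose that the signal is arbitrary on a fixed set of $\rho N$ coordinates, with $0<\rho<\alpha$, and zero elsewhere. Suppose also that the covariates in this set follow our model, and that the others are centered, independent of them, and have a fixed law. The lower bounds then hold with $(\alpha,v)$ replaced by $(\alpha/\rho,\rho v)$. To see this, apply Appendix~\ref{app:lower} to the coordinates in the set. The other columns do not change the posterior of the parameters, and the other coordinates of $w$ only add to the error. We claim no matching upper bound when the support is unknown.

\subsection{How far the Gram-based rule can be improved}

Let $\Gamma_L(\eps)=\cE_L^{\rm GP}(\eps)/\cE_L^*(\eps)$ be the best gain over the Gram-based rule available to regular mechanisms. Put
\[
\eps_0=\frac{1}{2\alpha(\alpha-1)},\qquad H_I=\frac Hq,\qquad H_K=\frac{2H}{1+q}.
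\]

\begin{Cor}
\label{cor:gain}
Under the assumptions of Theorem~\ref{thm:main}, the following hold for $L\in\{I,K\}$.
\begin{itemize}
\item[(a)] For every $p\in[0,1]$, we have $\Gamma_L(\eps)\ge(1-p^2\eps_0/\eps)\,H_L^{\,p}$. In particular, $\Gamma_L(\eps)>1$ for every $\eps>0$.
\item[(b)] As $\eps\to0$, we have $\Gamma_L(\eps)=1+\Theta(\eps)$, with constants depending on $(\alpha,P_v)$.
\item[(c)] The gain $\Gamma_I$ is nondecreasing and tends to $H_I$ as $\eps\to\infty$. At every budget, $\Gamma_K\le2H_I$.
\end{itemize}
\end{Cor}

The proof is in Appendix~\ref{app:gain}. The gain in (a) comes from injecting noise with covariance proportional to $A^{2-p}$ in place of $A^2$.

Consider truncations of the two scale distributions in \cite{TS}. For their log-normal law, $H$ tends to $e$ as the truncation is removed, so the gain stays bounded at fixed $\alpha$. If $\sqrt v$ is uniform on $[a,1]$, then $H=(1+a+a^2)/(3a)$, and the gain diverges as $a\to0$ at every fixed budget. For $\alpha=2$, $a=0.01$ and an On-Average KL budget of one, $p=1$ reduces the excess error by a factor greater than $33$.

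The corollary also gives the price of not knowing the axes. If $C$ were public, whitening would reduce the problem to $P_v=\delta_1$. The ratio of the optimal excess errors with unknown and known axes therefore tends to $H$ as $\eps\to0$, under either criterion. Under $I$, it tends to one as $\eps\to\infty$.

\section{Conclusion and Discussion}

For Gaussian regression with $\alpha>1$, an unrestricted signal and unknown axes, the best regular mechanism under conditional mutual information is found by optimizing a single function of the Gram matrix. The same is true, up to a factor $1+O(\eps)$ in the budget, under On-Average KL privacy. Within the spectral family, restoring isotropy is the only choice whose shape leaks nothing. This explains why the Gram-based rule becomes optimal as the budget vanishes. At any positive budget, it pays to spend part of the budget on anisotropy.

Several questions remain. We have not determined $\cE_K^*$ exactly, because our Gaussian comparison is exact only for the first divergence in \eqref{eq:IK}. We do not know whether \eqref{eq:regular} can be dropped. Our upper bounds are average-case guarantees and do not assert worst-case differential privacy. Finally, the optimal allocation for LASSO with unknown support is not settled here.

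\appendices

\section{Derivation of the rank-one identities}
\label{app:rank}

Fix a compact interval $S\subset(0,\infty)$ whose interior contains $[v_-(\sqrt\alpha-1)^2,\,v_+(\sqrt\alpha+1)^2]$. Write $f=f_\mu$ and $A_-=A-ff^\top$. Let $\mathcal G$ be the event that $\|y-F\hx\|^2\le M$ and that $A$ and all $M$ leave-one-out Gram matrices have their spectra in $S$. Standard bounds on extreme singular values \cite{DS,CD} give $\PP(\mathcal G)\to1$. They also show that each fixed moment of $\|A\|$ and $\|A_-^{-1}\|$ is bounded for large $N$.

Let $\hx_-$ be the least-squares estimator for $\cD_-$, and put $r=y_\mu-f^\top\hx$ and $r_-=y_\mu-f^\top\hx_-$. The Sherman--Morrison formula gives
\begin{align}
\hx-\hx_-=rA_-^{-1}f=r_-A^{-1}f,\qquad r_-=(1+f^\top A_-^{-1}f)\,r .
\label{eq:loo}
\end{align}
Given $(F,\mu)$, the residual $r$ is centered Gaussian with variance $(1+f^\top A_-^{-1}f)^{-1}$, which tends to $q$ in probability.

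Define random measures by $\int\varphi\,d\widehat\theta_0=f^\top\varphi(A_-)f$ and $\int\varphi\,d\widehat\theta_1=f^\top\varphi(A)f$. Since $f$ is independent of $A_-$, concentration of quadratic forms gives $\widehat\theta_0\to\theta_0$ weakly in probability. Each moment $f^\top A^kf$ of $\widehat\theta_1$ is a polynomial in the moments of $\widehat\theta_0$, so it converges to a constant. Averaging over $\mu$ identifies that constant as $\lim M^{-1}\tr A^{k+1}$. Hence $\widehat\theta_1\to\theta_1$.

For a polynomial $\varphi$, put
\[
(\cT\varphi)(s)=\varphi(s)-\int\frac{\varphi(s)-\varphi(t)}{s-t}\,\theta_0(dt),
\]
and define $\widehat\cT$ in the same way from $\widehat\theta_0$. This transform is known from the theory of rank-one perturbations \cite{LT}. Telescoping gives
\begin{align}
A^k-A_-^k=\sum_{j<k}A^jff^\top A_-^{k-1-j},\qquad\text{and hence}\qquad \varphi(A_-)f=(\widehat\cT\varphi)(A)f .
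\label{eq:telescope}
\end{align}
Taking norms and limits shows that $\|\varphi\|_{L^2(\theta_0)}=\|\cT\varphi\|_{L^2(\theta_1)}$. Since $\cT$ preserves degrees and leading coefficients, it maps polynomials onto polynomials. It therefore extends to a unitary map from $L^2(\theta_0)$ to $L^2(\theta_1)$. By the definition and continuity,
\begin{align}
s\,(\cT\varphi)(s)-\cT(t\varphi)(s)=\int\varphi\,d\theta_0\qquad\text{for all }\varphi\in L^2(\theta_0).
\label{eq:commutator}
\end{align}

Let $a(s)$ and $b(t)$ be bounded functions, acting by multiplication. If $a\cT b$ is Hilbert--Schmidt with kernel $k$, then \eqref{eq:commutator} gives $(s-t)k(s,t)=a(s)b(t)$. Otherwise its Hilbert--Schmidt norm is infinite. In both cases,
\begin{align}
\|a\cT b\|_{\rm HS}^2\ge\iint\frac{a(s)^2b(t)^2}{(s-t)^2}\,\theta_1(ds)\,\theta_0(dt).
\label{eq:HS}
\end{align}

Finally, let $u(t)=1/t$. The identity $\EE A^{-1}=NC^{-1}/(M-N-1)$ gives $\int u\,d\theta_0=1/(\alpha-1)$ and $\int u\,d\nu=\EE[1/v]/(\alpha-1)$. Then \eqref{eq:commutator} gives $\cT u=u/q$. Together with unitarity, this yields
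\begin{align}
\theta_0(\RR)=\EE[v],\qquad
\int\frac{d\theta_0}{t}=\frac1{\alpha-1},\qquad
\int\frac{d\theta_1}{s}=\frac1\alpha,\qquad
q^2\!\int\frac{d\theta_0}{t^2}=\int\frac{d\theta_1}{s^2}=\frac{\EE[1/v]}{\alpha(\alpha-1)}.
\label{eq:moments}
\end{align}

\section{Derivation of the error and leakage}
\label{app:mech}

The mechanism commutes with rotations and with translations of the signal. Thus $E$, $I$ and the law of $\Lambda$ do not depend on $(O,x^{(0)})$. The added noise contributes $N^{-1}\EE\tr(Cg(A))\to\int g\,d\theta_0$ to the error.

For positive definite matrices $B_1,B_0$ with eigenpairs $(a_i,\psi_i)$ and $(b_j,\psi'_j)$, expansion of the trace and determinant gives the standard formula (see \cite{DT})
\begin{align}
\KL\bigl(\cN(x_1,B_1)\|\cN(x_0,B_0)\bigr)=\frac12(x_1-x_0)^\top B_0^{-1}(x_1-x_0)+\frac12\sum_{i,j}\phi_I(a_i/b_j)\langle\psi_i,\psi'_j\rangle^2 .
\label{eq:gaussKL}
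\end{align}
If $(t_j,e_j^-)$ are the eigenpairs of $A_-$, then
\begin{align}
(s_i-t_j)\langle e_i,e_j^-\rangle=\langle e_i,f\rangle\langle f,e_j^-\rangle .
\label{eq:overlap}
\end{align}
In particular, for a function $\varphi$ that is Lipschitz on an interval containing both spectra,
\begin{align}
\|\varphi(A)-\varphi(A_-)\|_{\rm HS}\le\mathrm{Lip}(\varphi)\,\|f\|^2 .
\label{eq:lip}
\end{align}

Let $p,p_-,p'$ be the output laws for $\cD,\cD_-,\cD'$. Equations \eqref{eq:loo}, \eqref{eq:gaussKL} and \eqref{eq:overlap} give
\begin{align*}
\KL(p\|p_-)&=\frac{r^2}{2}\int\frac{\widehat\theta_0(dt)}{t^2g(t)}+\frac12\iint_{s\ne t}\frac{\phi_I(g(s)/g(t))}{(s-t)^2}\,\widehat\theta_1(ds)\,\widehat\theta_0(dt),\\
\KL(p_-\|p)&=\frac{r_-^2}{2}\int\frac{\widehat\theta_1(ds)}{s^2g(s)}+\frac12\iint_{s\ne t}\frac{\phi_I(g(t)/g(s))}{(s-t)^2}\,\widehat\theta_1(ds)\,\widehat\theta_0(dt).
\end{align*}
The double integrands are bounded, and they are continuous off the diagonal, which is $\theta_1\otimes\theta_0$-null. All terms have bounded second moments. The conditional variances of $r$ and $r_-$ tend to $q$ and $1/q$. Hence the expectation of the first line tends to $\cF_I(g)$, and that of the sum tends to $\cF_K(g)$.

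The conditional law of $w$ given $(\mu,\cD_-)$ minimizes $\EE\KL(p\|\cdot)$ among laws that depend only on $(\mu,\cD_-)$. Thus $I\le\EE\KL(p\|p_-)$, and $\limsup I\le\cF_I(g)$.

For $K$, use primes for quantities computed from $\cD'$, and put
\[
\delta=\hx-\hx_-,\qquad B=g(A')^{-1}-g(A_-)^{-1},\qquad b=g(A')^{-1}(\hx'-\hx_-).
\]
Integrating $\log(p_-/p')$ against $p-p_-$ gives
\begin{align}
\KL(p\|p')-\KL(p\|p_-)-\KL(p_-\|p')=\tfrac12\tr\bigl(B\,(g(A)-g(A_-))\bigr)+\tfrac12\delta^\top B\delta-\delta^\top b .
\label{eq:cross}
\end{align}
The triple $(A_-,B,b)$ is independent of $f$, and $\|B\|_{\rm HS}$ and $\|b\|$ have bounded moments. Consequently, $f^\top A_-^jBA_-^kf$ and $f^\top A_-^jb$ are $O_P(N^{-1/2})$ for fixed integers $j,k$. By \eqref{eq:loo}, the last two terms in \eqref{eq:cross} vanish in probability.

If $g$ is replaced by a polynomial, then $g(A)-g(A_-)$ is a finite combination of matrices $A_-^jff^\top A_-^k$ with $O_P(1)$ coefficients, so the first term also vanishes. Approximation in $C^1(S)$ and \eqref{eq:lip} extend this to smooth $g$. All three terms have bounded second moments, so their expectations vanish as well. Therefore $K\to\cF_K(g)$.

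Given $(\cD,\cD')$, the loss $\Lambda$ is a quadratic polynomial in a Gaussian vector. Since $g$ is bounded above and below, its conditional mean and variance are $O(\|\hx-\hx'\|^2+\|g(A)-g(A')\|_{\rm HS}^2)$. Thus $\EE\Lambda^2=O(1)$, which proves regularity. \hfill$\square$

\section{Properties of the allocation problem}
\label{app:program}

Write $g=e^h$. The objective in \eqref{eq:program} is strictly convex in $h$, and the constraint is convex. Large constants are feasible. Hence $\cE_L$ is finite, nonincreasing, convex and continuous on $(0,\infty)$. Replacing $g$ by $g/a$ shows that
\begin{align}
\cE_L(a\eps)\le\cE_L(\eps)/a\qquad(a\ge1).
\label{eq:scaling}
\end{align}
Along a minimizing sequence, $\int(e^h+e^{-h})\,d\nu$ is bounded, so $h$ is bounded in $L^2(\nu)$. Suitable convex combinations converge almost everywhere, and Fatou's lemma gives a minimizer. Strict convexity gives uniqueness.

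We now approximate a feasible $g$ with finite objective by smooth allocations. Clipping $h$ to $[-T,T]$ does not increase $\cS_L$, and the two single integrals converge as $T\to\infty$. We may therefore assume that $h$ is bounded. Its difference quotient
\[
Dh(s,t)=\frac{h(s)-h(t)}{s-t}
\]
then belongs to $L^2(\nu\otimes\nu)$, because $\phi_L(e^z)\asymp z^2$ for bounded $z$.

Divide the line into cells of length $\delta$. At each grid point, let $J$ be the union of the two cells that meet there. Assign to that point the $\nu$-average $h_J$ of $h$ over $J$, or zero if $\nu(J)=0$. Let $h_\delta$ be the linear interpolation of these values. For $s$ in a cell $a$ and $t$ in a cell $b$,
\[
|Dh_\delta(s,t)|\le\frac{2}{\delta+\mathrm{dist}(a,b)}\max_{J\supset a,\ J'\supset b}|h_J-h_{J'}| .
\]
For separated cells, this holds because the values of $h_\delta$ are convex combinations of these averages. For equal or adjacent cells, the right side bounds the slopes on both cells. Jensen's inequality gives
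\[
\nu(a)\nu(b)(h_J-h_{J'})^2\le\iint_{J\times J'}(h(s)-h(t))^2\,\nu(ds)\,\nu(dt).
\]
On $J\times J'$ we have $|s-t|\le4(\delta+\mathrm{dist}(a,b))$, and these rectangles have bounded overlap. Summing over $a,b$ shows that $Dh_\delta$ is bounded in $L^2(\nu\otimes\nu)$.

By Lebesgue differentiation, $h_\delta\to h$ $\nu$-almost everywhere. Hence $Dh_\delta\to Dh$ weakly, and Mazur's lemma gives convex combinations for which this convergence is strong. These functions are Lipschitz and uniformly bounded, and mollification makes them smooth. Since $\phi_L(e^z)/z^2$ extends continuously to $z=0$, both the objective and $\cF_L$ converge.

Apply this approximation to the minimizer at a budget $\eps'<\eps$, and let $\eps'\uparrow\eps$. With Appendix~\ref{app:mech}, we obtain $\cE_L^*(\eps)\le\cE_L(\eps)$. \hfill$\square$

\section{Derivation of the lower bound}
\label{app:lower}

We write $J(\PP_1,\PP_0)$ for the sum of the two KL divergences between two laws.

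\begin{Lem}
\label{lem:gauss}
Let $\PP_0$ be a nondegenerate centered Gaussian law on $\RR^n$. Let $\PP_1$ have a finite nonsingular second-moment matrix, and let $\mathbb G$ be the centered Gaussian law with that matrix. Then, for an absolute constant $c_1$,
\[
\KL(\PP_1\|\PP_0)\ge\KL(\mathbb G\|\PP_0),\qquad
J(\PP_1,\PP_0)\ge\frac{J(\mathbb G,\PP_0)}{1+c_1J(\mathbb G,\PP_0)} .
\]
\end{Lem}

\begin{IEEEproof}
The function $\log(d\mathbb G/d\PP_0)$ is a quadratic form plus a constant. Hence $\KL(\PP_1\|\PP_0)=\KL(\PP_1\|\mathbb G)+\KL(\mathbb G\|\PP_0)$, which gives the first inequality.

For the second, assume that $J(\PP_1,\PP_0)<\infty$ and $\PP_0=\cN(0,\Id)$. Write the second-moment matrix as $\Id+B$, and put $\Delta=\|B\|_{\rm HS}$ and $j=J(\mathbb G,\PP_0)$. Define
\[
\Psi(z)=\sup_{x>0}\,(x-1)(z-\log x).
\]
The maximizer $x=e^a$ satisfies $z=a+1-e^{-a}$, and $\Psi(z)=2\cosh a-2$. We have $|a|\le|z|$ and $a=z/2+z^2/16+O(z^3)$. Thus, on the whole line,
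\[
\Psi(z)\le z^2/4+z^3/16+O(z^4e^{|z|}).
\]

Take $Z=X^\top BX-\tr B$, where $X$ is the coordinate vector. Under $\PP_1$ its mean is $\Delta^2$. Under $\PP_0$ its first three moments are $0$, $2\Delta^2$ and $8\tr B^3$. Gaussian hypercontractivity \cite{Jan} gives $\|Z\|_k\le(k-1)\|Z\|_2$ for $k\ge2$. Hence $\EE_0[Z^4e^{|Z|}]=O(\Delta^4)$ when $\Delta$ is below a small absolute constant $\Delta_0$. Applying the definition of $\Psi$ with $x=d\PP_1/d\PP_0$, we get
\[
J(\PP_1,\PP_0)\ge\EE_1Z-\EE_0\Psi(Z)\ge\tfrac12\Delta^2-\tfrac12\tr B^3-O(\Delta^4).
\]
The quantity $j=\frac12\tr(B^2(\Id+B)^{-1})$ has the same expansion. Therefore $J(\PP_1,\PP_0)\ge j-O(j^2)$, which implies the claim if $\Delta_0$ is small enough.

If $\Delta>\Delta_0$, the first inequality gives $J(\PP_1,\PP_0)\ge\frac12\tr\phi_I(\Id+B)$. This is at least a positive absolute constant, because $\phi_I(1+b)\ge\frac14\min(b^2,1)$. Enlarging $c_1$ completes the proof.
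\end{IEEEproof}

\subsection{Prior and test statistics}

Fix a regular sequence of mechanisms with bounded worst-case error. Draw $O$ from Haar measure and, independently, $x^{(0)}\sim\cN(0,\tau_N^2\Id)$, where $\tau_N\to\infty$. In this appendix, $E,I,K$ denote averages over this prior, which are at most their worst-case values. Regularity implies that $I$ and $K$ are bounded. We append $(O,x^{(0)})$ to $\Upsilon$, so that \eqref{eq:IK} remains valid.

Put $d=w-\hx$, $d_i=e_i^\top d$ and $d_-=w-\hx_-$. The bound on the error gives $\|d\|=O_P(\sqrt N)$. For polynomials $\varphi,\chi$, define
\[
m^N=\frac1N\sum_id_i^2\,\delta_{s_i},\qquad
Q_0^N(\varphi,\chi)=\frac1N\,d^\top\varphi(A)\,C\,\chi(A)\,d,\qquad
Y_\chi=f^\top\chi(A)\,d .
\]
Let a bar denote the average over $\mu$ at fixed $(\cD,w)$. The identity $\sum_\mu f_\mu f_\mu^\top=A$ and the normal equations give
\begin{align}
\overline{Y_\chi^2}=\frac NM\int s\,\chi(s)^2\,m^N(ds),\qquad
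\overline{rY_\chi}=0,\qquad
\overline{r^2}=q+o_P(1).
\label{eq:averages}
\end{align}
In particular, $Y_\chi=O_P(1)$. The transpose of the first identity in \eqref{eq:telescope}, together with \eqref{eq:loo}, then gives
\begin{align}
\|\varphi(A_-)d_--\varphi(A)d\|=O_P(1).
\label{eq:stable}
\end{align}

Given $(O,\cD,w)$, the signal is Gaussian with covariance $(A+\tau_N^{-2}\Id)^{-1}$. Its mean is $\hx-\tau_N^{-2}(A+\tau_N^{-2}\Id)^{-1}\hx$, which is within $O_P(\sqrt N/\tau_N)$ of $\hx$. Therefore
\begin{align}
N^{-1}(x^{(0)}-\hx)^\top C\varphi(A)\,d=o_P(1).
\label{eq:orth}
\end{align}
Also, $1+N^{-1}(x^{(0)}-\hx)^\top C(x^{(0)}-\hx)\to1/q$ in probability, by concentration in the observation noise and \eqref{eq:moments}.

For a candidate sample $(\tilde f,\tilde y)$, the adversary computes
\[
R=q\,(\tilde y-\tilde f^\top\hx_-),\qquad X_\varphi=\tilde f^\top\varphi(A_-)\,d_- .
\]
From now on, $\langle\cdot,\cdot\rangle$ denotes the inner product of $L^2(\theta_0)$. For the training sample $z_\mu$, equations \eqref{eq:loo} and \eqref{eq:telescope} give
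\begin{align}
R=r+o_P(1),\qquad X_\varphi=Y_{\cT\varphi}+r\langle\varphi,u\rangle+o_P(1).
\label{eq:member}
\end{align}

Let $\omega^N$ consist of the restriction of $m^N$ to $S$ and the values of $Q_0^N$ on monomials. By tightness, pass to a subsequence along which $\omega^N$ and the statistics of both $z_\mu$ and $z'$, for all monomials, converge jointly in law. Write $\omega=(m,Q_0)$ for the limit. Then
\[
v_-\int\varphi^2\,dm\le Q_0(\varphi,\varphi)\le v_+\int\varphi^2\,dm,
\]
so $Q_0$ extends to $L^2(m)$. Let $\PP_1^\omega$ and $\PP_0^\omega$ be the conditional laws, given $\omega$, of the limiting statistics of $z_\mu$ and $z'$.

By \eqref{eq:stable}, the joint limit is unchanged if $\omega^N$ is computed from $(A_-,d_-)$. That version is a function of $\Upsilon$. Data processing, weak lower semicontinuity of KL divergence, and the chain rule give the first two bounds below. The third follows from \eqref{eq:orth} and Fatou's lemma:
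\begin{align}
\liminf I\ge\EE\,\KL(\PP_1^\omega\|\PP_0^\omega),\qquad
\liminf K\ge\EE\,J(\PP_1^\omega,\PP_0^\omega),\qquad
\liminf E\ge\frac1q+\EE\,Q_0(1,1).
\label{eq:limits}
\end{align}

\subsection{Second moments under the two hypotheses}

The statistics of $z'$ are exactly centered Gaussian given $(\Upsilon,\cD)$. By \eqref{eq:stable} and \eqref{eq:orth}, under $\PP_0^\omega$ the process $X$ is centered Gaussian with covariance $Q_0$, and $R\sim\cN(0,q)$ is independent of it.

For the training sample we pass \eqref{eq:averages} to the limit. This requires uniform integrability of $r^2$ and $Y_\chi^2$ on $\mathcal G\cap\{\|d\|^2\le\ell N\}$, for each fixed $\ell$. It holds for $r^2$ because $r$ is conditionally Gaussian with variance at most one. On the stated event, expanding $A=A_-+ff^\top$ bounds $|Y_\chi|$ by a constant times
\[
|r|+\sum_{k\le\deg\chi}|f^\top A_-^kd_-|,
\]
and $\|A_-^kd_-\|^2\le\ell'N$ for a constant $\ell'$. It thus suffices to treat $U=f^\top b$, where $b$ is a function of $\Upsilon$ with $\|b\|^2\le\ell'N$.

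Let $\EE'$ denote expectation when $w$ is drawn from $p(\cdot|\cD')$. Under that law, $U$ is conditionally centered Gaussian with variance at most $a=v_+\ell'$. Splitting according to whether $\Lambda\le U^2/(4a)$ gives
\[
\EE[U^2;U^2>T]\le\EE'\bigl[U^2e^{U^2/(4a)};U^2>T\bigr]+4a\,\EE\bigl[\Lambda;\Lambda>T/(4a)\bigr].
\]
Both terms vanish as $N\to\infty$ and then $T\to\infty$, the second by \eqref{eq:regular}.

Now multiply \eqref{eq:averages} by bounded continuous functions of $\omega^N$ that vanish when the total mass is large, and take limits using \eqref{eq:member}. Under $\PP_1^\omega$, the variable $R$ has second moment $q$ and is orthogonal to $X_\varphi-R\langle\varphi,u\rangle$. The latter has second moment
\begin{align}
Q_1(\varphi,\varphi)=\frac1\alpha\int s\,(\cT\varphi)(s)^2\,m(ds).
\label{eq:Q1}
\end{align}

The support of $m$ is almost surely infinite. Otherwise, choose a nonzero polynomial $\varphi\ge0$ that vanishes on it. Then $X_\varphi=0$ under $\PP_0^\omega$, while its second moment under $\PP_1^\omega$ is at least $q\langle\varphi,u\rangle^2>0$. The KL divergence would be infinite, contradicting \eqref{eq:limits}. Hence $Q_0$ and $Q_1$ are positive definite on polynomials.

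\subsection{The effect of unknown axes}

Given $(\cD,w)$, the posterior density of $C$ with respect to its prior is proportional to $\exp(-\frac N2\tr C^{-1}A)$. It is invariant under sign changes of the eigenvectors of $A$. Thus the entries $C_{ij}=e_i^\top Ce_j$ with $i<j$ are conditionally centered and uncorrelated. Consider
\[
Z^N(\varphi,\chi)=Q_0^N(\varphi,\chi)-Q_0^N(\varphi\chi,1)=\frac1N\sum_{i\ne j}\varphi(s_i)\bigl(\chi(s_j)-\chi(s_i)\bigr)d_id_jC_{ij}.
\]
Since $\sum_iC_{ij}^2\le v_+^2$, on $\mathcal G$ we have
\[
\EE[Z^N(\varphi,\chi)^2\mid\cD,w]\le8v_+^2\,\sup_S\chi^2\cdot m^N(S)\cdot\max_s\varphi(s)^2m^N(\{s\}).
\]
The largest atom of a measure on $S$ is upper semicontinuous under weak convergence. Test this inequality against nonnegative bounded continuous functions of $m^N$ that vanish for large mass. In the limit we obtain
\[
\EE[Z(\varphi,\chi)^2\mid m]\le8v_+^2\,\sup_S\chi^2\cdot m(S)\int_{\mathcal A}\varphi^2\,dm,
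\]
where $Z(\varphi,\chi)=Q_0(\varphi,\chi)-Q_0(\varphi\chi,1)$ and $\mathcal A$ is the set of atoms of $m$.

For fixed $m$, both sides are continuous in $\varphi\in L^2(m)$. By separability, almost surely $Z(\varphi,\chi)=0$ for every polynomial $\chi$ and every $\varphi\in L^2(m)$ that vanishes on $\mathcal A$. Let $\gamma\in L^2(m)$ represent the functional $Q_0(\cdot,1)$. On these $\varphi$, the operator representing $Q_0$ is therefore multiplication by $\gamma$. In particular, $\gamma\ge0$ off $\mathcal A$, and for all $\varphi\in L^2(m)$,
\begin{align}
Q_0(\varphi,\varphi)=\int_{S\setminus\mathcal A}\gamma\varphi^2\,dm+Q_0(\varphi1_{\mathcal A},\varphi1_{\mathcal A}).
\label{eq:diagonal}
\end{align}
Let $m_{\rm ac}$ be the part of $m$ that is absolutely continuous with respect to $\nu$, and define
\[
g_0=\gamma\,\frac{dm_{\rm ac}}{d\theta_0},\qquad g_1=\frac{dm_{\rm ac}}{d\nu}.
\]
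Equation \eqref{eq:diagonal} gives
\begin{align}
Q_0(1,1)\ge\int g_0\,d\theta_0 .
\label{eq:errorg}
\end{align}

\subsection{Letting the polynomial degree grow}

Fix $\omega$. Let $V_n\subset L^2(\theta_0)$ be the polynomials of degree at most $n$, with orthogonal projection $\Pi_n$, and put $u_n=\Pi_nu$. Let $Q_{1,n}$ and $Q_{0,n}$ represent the two forms on $V_n$. Denote their eigenpairs by $(a_i,\psi_i)$ and $(b_j,\psi'_j)$.

Let $\PP_{0,n}$ be the law of $(R,X|_{V_n})$ under $\PP_0^\omega$. Let $\mathbb G_n$ be the centered Gaussian law with the second moments of this vector under $\PP_1^\omega$. Under $\mathbb G_n$ we have $R\sim\cN(0,q)$, and $X$ given $R$ is $\cN(Ru_n,Q_{1,n})$. By \eqref{eq:gaussKL},
\begin{align}
\KL(\mathbb G_n\|\PP_{0,n})&=\frac q2\langle u_n,Q_{0,n}^{-1}u_n\rangle+\frac12\sum_{i,j}\phi_I(a_i/b_j)\langle\psi_i,\psi'_j\rangle^2,\label{eq:forward}\\
\KL(\PP_{0,n}\|\mathbb G_n)&=\frac q2\langle u_n,Q_{1,n}^{-1}u_n\rangle+\frac12\sum_{i,j}\phi_I(b_j/a_i)\langle\psi_i,\psi'_j\rangle^2.\label{eq:backward}
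\end{align}

To take limits we use a special case of monotone convergence for quadratic forms \cite{Sim}, which we verify directly. For $h\in L^2(\theta_0)$,
\[
\langle h,(1+Q_{0,n})^{-1}\Pi_nh\rangle=\sup_{\varphi\in V_n}\bigl\{2\langle h,\varphi\rangle-\langle\varphi,\varphi\rangle-Q_0(\varphi,\varphi)\bigr\}.
\]
Polynomials are dense in $L^2(\theta_0+m)$, so the right side increases to the supremum over that space. By \eqref{eq:diagonal}, it is best to set $\varphi=0$ on a $\theta_0$-null set carrying the singular part of $m$. The limit is then $\int h^2/(1+g_0)\,d\theta_0$.

A bounded increasing sequence of self-adjoint operators converges strongly, so $(1+Q_{0,n})^{-1}\Pi_n\to(1+g_0)^{-1}$. The same argument applies to \eqref{eq:Q1} after the unitary change of variable $\cT$. Continuous functions of these resolvents also converge strongly. Thus, for all $a,b\in C_c([0,\infty))$,
\begin{align}
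b(Q_{0,n})\Pi_n\to b(g_0),\qquad a(Q_{1,n})\Pi_n\to\cT^*a(g_1)\cT\qquad\text{strongly}.
\label{eq:strong}
\end{align}
Approximating $1/x$ from below by such functions, and using $\cT u=u/q$, gives
\begin{align}
\liminf_n\langle u_n,Q_{0,n}^{-1}u_n\rangle\ge\int\frac{\theta_0(dt)}{t^2g_0(t)},\qquad
\liminf_n\langle u_n,Q_{1,n}^{-1}u_n\rangle\ge\frac1{q^2}\int\frac{\theta_1(ds)}{s^2g_1(s)} .
\label{eq:center}
\end{align}

Next, for every lower semicontinuous $\Phi:[0,\infty)^2\to[0,\infty]$, we claim that
\begin{align}
\liminf_n\sum_{i,j}\Phi(a_i,b_j)\langle\psi_i,\psi'_j\rangle^2\ge\iint\frac{\Phi(g_1(s),g_0(t))}{(s-t)^2}\,\theta_1(ds)\,\theta_0(dt).
\label{eq:shape}
\end{align}
If $\Phi(x,y)=a(x)^2b(y)^2$ with $a,b\in C_c([0,\infty))$, the sum equals $\|a(Q_{1,n})b(Q_{0,n})\Pi_n\|_{\rm HS}^2$. This norm is lower semicontinuous under strong convergence, so the claim follows from \eqref{eq:strong} and \eqref{eq:HS}. By partitions of unity, a general $\Phi$ is a pointwise limit of finite sums of such products lying below $\Phi$. Fatou's lemma gives \eqref{eq:shape}.

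Take $\Phi(x,y)=\phi_I(x/y)$, with value zero at the origin and $+\infty$ elsewhere on the axes. By Lemma~\ref{lem:gauss}, expression \eqref{eq:forward} is at most $\KL(\PP_1^\omega\|\PP_0^\omega)$, which is almost surely finite. Hence $g_0>0$ $\nu$-almost everywhere, and the integral in \eqref{eq:shape} is finite.

This forces $g_0=g_1$ $\nu$-almost everywhere. Otherwise, there is a set $B$ of positive Lebesgue measure such that the densities of $\theta_0,\theta_1$ on $B$, and $\Phi(g_1(s),g_0(t))$ on $B\times B$, are bounded below by a positive constant. However,
\[
\iint_{B\times B}\frac{ds\,dt}{(s-t)^2}=\int\frac{|B\cap(B+z)|}{z^2}\,dz=\infty,
\]
because $|B\cap(B+z)|\to|B|$ as $z\to0$.

Write $g_\omega=g_0=g_1$ and $j(\omega)=\sup_nJ(\mathbb G_n,\PP_{0,n})$. Equations \eqref{eq:forward}--\eqref{eq:shape} and Lemma~\ref{lem:gauss} now give
\begin{align}
\KL(\PP_1^\omega\|\PP_0^\omega)\ge\cF_I(g_\omega),\qquad
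j(\omega)\ge\cF_K(g_\omega),\qquad
J(\PP_1^\omega,\PP_0^\omega)\ge\frac{j(\omega)}{1+c_1j(\omega)},
\label{eq:conditional}
\end{align}
where the last fraction is read as $1/c_1$ if $j(\omega)=\infty$.

\subsection{Averaging over the allocation}

Suppose that $\limsup I\le\eps$. By \eqref{eq:errorg} and \eqref{eq:conditional},
\[
Q_0(1,1)\ge\cE_I\bigl(\KL(\PP_1^\omega\|\PP_0^\omega)\bigr).
\]
The function $\cE_I$ is convex and nonincreasing. Jensen's inequality and \eqref{eq:limits} therefore show that the limiting excess error is at least $\cE_I(\eps)$. This proves \eqref{eq:mainI}. Since $I\le K$, it also proves $\cE_K^*\ge\cE_I$.

Now put $c=2c_1$, suppose that $\limsup K\le\eps<1/c$, and let $j_0=\eps/(1-c\eps)$. For all $j\in[0,\infty]$,
\[
\min(j,2j_0)\le(1+2c_1j_0)\,\frac{j}{1+c_1j}.
\]
Hence \eqref{eq:limits} and \eqref{eq:conditional} give $\EE\min(j(\omega),2j_0)\le(1+cj_0)\eps=j_0$.

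Let $-\beta$ be the right derivative of $\cE_K$ at $j_0$. By \eqref{eq:scaling}, $\beta j_0\ge\cE_K(j_0)$. We obtain
\[
Q_0(1,1)\ge\cE_K(j_0)-\beta\bigl(\min(j(\omega),2j_0)-j_0\bigr).
\]
When $j(\omega)\le2j_0$, this follows from $Q_0(1,1)\ge\cE_K(j(\omega))$ and convexity. Otherwise the right side is nonpositive. Taking expectations proves the lower bound in \eqref{eq:mainK} and completes Theorem~\ref{thm:main}.

Finally, for the mechanism \eqref{eq:mech} with smooth $g$, the $d_i$ are conditionally independent with laws $\cN(0,g(s_i))$. Thus $m=g\nu$ and $g_\omega=g$ along every subsequence. Equations \eqref{eq:limits} and \eqref{eq:conditional} give $\liminf I\ge\cF_I(g)$, which completes Theorem~\ref{thm:mech}. \hfill$\square$

\section{Derivation of the gain over the Gram-based rule}
\label{app:gain}

Equation \eqref{eq:moments} gives
\begin{align}
\theta_0(\RR)\,\pi_L(\RR)=\eps\,\cE_L^{\rm GP}(\eps),\qquad
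\int t^{-1}d\theta_0\int t\,d\pi_L=\eps\,\cE_L^{\rm GP}(\eps)/H_L .
\label{eq:endpoints}
\end{align}

\emph{(a)} We may assume that $p^2\eps_0<\eps$. Take $g(s)=as^{-p}$ and put $z=\log(s/t)$. For $p\in[0,1]$,
\[
\phi_L\bigl(g(s)/g(t)\bigr)\le4\sinh^2(pz/2)\le4p^2\sinh^2(z/2)=p^2\,\frac{(s-t)^2}{st}.
\]
Hence $\cS_L(g)\le p^2\eps_0$ by \eqref{eq:moments}. Choose $a$ so that $\int g^{-1}d\pi_L=\eps-p^2\eps_0$. Then $g$ is feasible, and H\"older's inequality with \eqref{eq:endpoints} gives
\[
\int g\,d\theta_0=\frac{\int t^{-p}d\theta_0\int t^p\,d\pi_L}{\eps-p^2\eps_0}\le\frac{\eps\,\cE_L^{\rm GP}(\eps)\,H_L^{-p}}{\eps-p^2\eps_0}.
\]
This is the stated bound. Since $H_L>1$, the bound on $\Gamma_L$ exceeds one for small $p>0$.

\emph{(b)} For small $\eps$, choosing $p=\eps\log H_L/(2\eps_0)$ in (a) gives
\[
\Gamma_L(\eps)\ge1+\frac{\eps\log^2H_L}{4\eps_0}-O(\eps^2).
\]
Conversely, let $g=e^h$ be feasible at a budget $\eps\le1$, and put $b=\cS_L(g)$. The support of $\nu$ is bounded, and $\theta_0,\theta_1,\pi_L$ are all comparable to $\nu$. Since $|z|=O\bigl(\sqrt{\phi_I(e^z)}+\phi_I(e^z)\bigr)$, we get
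\[
\iint|h(s)-h(t)|\,\nu(ds)\,\nu(dt)=O(\sqrt b).
\]
Jensen's inequality then gives, for a constant $c_2$ depending on $(\alpha,P_v)$,
\[
\int g\,d\theta_0\int g^{-1}d\pi_L\ge\eps\,\cE_L^{\rm GP}(\eps)\,e^{-c_2\sqrt b}.
\]
The second integral is at most $\eps-b\le\eps e^{-b/\eps}$. Minimizing $b/\eps-c_2\sqrt b$ over $b$ yields $\cE_L(\eps)\ge\cE_L^{\rm GP}(\eps)\,e^{-c_2^2\eps/4}$. Theorem~\ref{thm:main} now gives $\Gamma_L(\eps)\le1+O(\eps)$.

\emph{(c)} Monotonicity follows from \eqref{eq:mainI} and \eqref{eq:scaling}. For feasible $g$, the Cauchy--Schwarz inequality gives
\[
\eps\int g\,d\theta_0\ge\frac q2\Bigl(\int\frac{d\theta_0}{t}\Bigr)^2=\frac{q}{2(\alpha-1)^2}.
\]
Thus $\Gamma_I\le H_I$, and (a) with $p=1$ gives the limit. The bound $\Gamma_K\le2H_I$ follows from $\cE_K^*\ge\cE_I$ and \eqref{eq:GP}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
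\bibitem{CMS} K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, ``Differentially private empirical risk minimization,'' \emph{J. Mach. Learn. Res.}, vol. 12, 2011.
\bibitem{DTZ} C. Dwork, P. Tankala, and L. Zhang, ``Differentially private learning beyond the classical dimensionality regime,'' arXiv:2411.13682.
\bibitem{ST} A. Sakata and H. Tanzawa, ``Privacy-accuracy trade-offs in high-dimensional LASSO under perturbation mechanisms,'' arXiv:2603.26227.
\bibitem{TS} H. Tanzawa and A. Sakata, ``Stabilizing private LASSO under heterogeneous covariates via anisotropic objective perturbation,'' arXiv:2605.01492.
\bibitem{WLF} Y.-X. Wang, J. Lei, and S. E. Fienberg, ``On-average KL-privacy and its equivalence to generalization for max-entropy mechanisms,'' in \emph{Privacy in Statistical Databases}, 2016.
\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, ``Robust traceability from trace amounts,'' in \emph{Proc. FOCS}, 2015.
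\bibitem{CWZ} T. T. Cai, Y. Wang, and L. Zhang, ``The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy,'' \emph{Ann. Statist.}, vol. 49, 2021.
\bibitem{ISSP} G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. C. Perdomo, and A. Smith, ``Insufficient statistics perturbation: Stable estimators for private least squares,'' arXiv:2404.15409.
\bibitem{ABMT} P. Anderson, A. Bakshi, M. Majid, and S. Tiegel, ``Sample-optimal private regression in polynomial time,'' arXiv:2503.24321.
\bibitem{BLSM} S. Bombari, J. Luo, I. Seroussi, and M. Mondelli, ``High-dimensional private linear regression with optimal rates,'' arXiv:2505.16329.
\bibitem{DJYZZ} Y. Dagan, M. I. Jordan, X. Yang, L. Zakynthinou, and N. Zhivotovskiy, ``Dimension-free private mean estimation for anisotropic distributions,'' arXiv:2411.00775.
\bibitem{GLSUZ} R. Gaucher, E. Linder, A. Smith, J. Ullman, and L. Zakynthinou, ``Dimension-free private mean estimation is impossible without the covariance,'' arXiv:2611.06615.
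\bibitem{ZW} S. Zhang and K. Wang, ``Spectrum is not enough: A random-matrix account of data-free preconditioning for differentially private learning,'' arXiv:2610.21312.
\bibitem{RRTWX} M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu, and A. Xu, ``Information-theoretic analysis of stability and bias of learning algorithms,'' in \emph{Proc. IEEE ITW}, 2016.
\bibitem{FS} V. Feldman and T. Steinke, ``Calibrating noise to variance in adaptive data analysis,'' in \emph{Proc. COLT}, 2018.
\bibitem{CY} P. Cuff and L. Yu, ``Differential privacy as a mutual information constraint,'' in \emph{Proc. ACM CCS}, 2016.
\bibitem{Sil} J. W. Silverstein, ``Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices,'' \emph{J. Multivariate Anal.}, vol. 55, 1995.
\bibitem{SC} J. W. Silverstein and S.-I. Choi, ``Analysis of the limiting spectral distribution of large dimensional random matrices,'' \emph{J. Multivariate Anal.}, vol. 54, 1995.
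\bibitem{LP} O. Ledoit and S. P\'ech\'e, ``Eigenvectors of some large sample covariance matrix ensembles,'' \emph{Probab. Theory Related Fields}, vol. 151, 2011.
\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{CD} Z. Chen and J. J. Dongarra, ``Condition numbers of Gaussian random matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 27, 2005.
\bibitem{LT} C. Liaw and S. Treil, ``Rank one perturbations and singular integral operators,'' \emph{J. Funct. Anal.}, vol. 257, 2009.
\bibitem{DT} I. S. Dhillon and J. A. Tropp, ``Matrix nearness problems with Bregman divergences,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 29, 2007.
\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Sim} B. Simon, ``A canonical decomposition for quadratic forms with applications to monotone convergence theorems,'' \emph{J. Funct. Anal.}, vol. 28, 1978.
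\end{thebibliography}

\end{document}
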